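# Marginal Posterior Agreement of Spatial and Nonspatial Regression for Multilevel Areal Data: Sharp Rates for Any Number of Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Warren (2026) showed that spatial and independent random intercepts give nearly the same full conditional mean and variance for a regression coefficient when the number $m$ of observations per area is large. Their theorem holds the map and the covariance parameters fixed. We prove agreement of the marginal posteriors, with all covariance parameters integrated out. The result is uniform in the number $n$ of areas of a bounded-degree map, and it allows unbalanced designs and several covariates. The relative variance difference is $O_p(m^{-1})$, the mean difference is $O_p(m^{-1}n^{-1/2})$, and the total variation distance is $O_p(m^{-1/2})$. We find the leading terms and show that all three rates are attained. Agreement of the distributions within a tolerance $\gamma$ therefore generally needs replication of order $\gamma^{-2}$, whereas variance agreement needs order $\gamma^{-1}$. In a model with an unmeasured area-level confounder, the variances still agree at rate $m^{-1}$, but the posteriors merge if and only if $m/n\to\infty$.

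## 1. Introduction

Many studies record individuals who are grouped into counties, districts or other areas. A regression model for such data usually contains a random intercept for each area. The analyst may treat these intercepts as independent or link them through a conditional autoregressive prior, such as that of Leroux et al. (2000). The second choice is harder to fit, so it is useful to know when it changes inference for the regression coefficients.

The closest result is Theorem 1 of Lin and Warren (2026). It concerns a fixed map with $m$ observations per area and one covariate that varies within areas. Given the covariance parameters, the two models have relative variance difference $O(m^{-1})$ and mean difference $O_p(m^{-1})$. An appendix extends the conditional variance bound to unequal replication. Lin and Warren point out that agreement of the marginal posteriors does not follow immediately, and they examine it by simulation. They also name unmeasured area-level covariates as a topic for further work.

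The separation of within-area and between-area information is classical (Maddala 1971, Mundlak 1978), and within-cluster coefficients are known to be fairly insensitive to the random-effect distribution (McCulloch and Neuhaus 2011). Lyu and Welsh (2022) and Gao et al. (2026) give limit theory for likelihood estimators when independent clusters grow in both number and size. In fixed dimension, Kass et al. (1989) expand the effect of changing a prior. In panel models, an incorrect prior for the individual effects can cause bias of order $1/m$ (Arellano and Bonhomme 2009), which suggests the comparison of $m$ with $n$ in Section 4. Work on spatial confounding, including Paciorek (2010), Huang (2026) and Engh (2026), studies spatial scale and increasing resolution rather than replication within areas. To our knowledge, none of these gives rates for the difference between spatial and nonspatial marginal posteriors.

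We make three contributions. First, we prove the convergence theorem for marginal posteriors, with no restriction on $n$ relative to $m$, and add a total variation bound (Theorem 1). Neither fitted model has to be correct. Second, we identify the leading terms (Theorem 2), show that the rates are sharp, and obtain a replication threshold for agreement of the whole distribution (Corollary 1). Third, we show that confounding can make the posteriors asymptotically singular even though their variances agree (Corollary 2). Each main result is stated after its derivation. Four supporting lemmas are proved in the appendices.

## 2. Multilevel model and assumptions

Area $i=1,\dots,n$ contains $m_i\ge1$ observations, and

$$
Y_{ij}=\beta_0+x_{ij}^\top\beta+\theta_i+\varepsilon_{ij},\qquad \varepsilon_{ij}\overset{\rm iid}{\sim}\mathcal N(0,\sigma^2),\qquad \beta\in\mathbb R^p. \tag{1}
$$

Let $L$ be the Laplacian of the connected adjacency graph. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $u_k$. We use the priors of Lin and Warren. The pair $(\beta_0,\beta)$ has a flat prior, $\sigma^2$ and $\tau^2$ are independent $\mathrm{IG}(a,b)$ with $a,b>0$, and

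$$
\theta\mid\tau^2,\rho\sim\mathcal N\{0,\tau^2Q(\rho)^{-1}\},\qquad Q(\rho)=\rho L+(1-\rho)I,\qquad \rho\sim F.
$$

The spatial model (sp) takes $F$ uniform on $(0,1)$. The nonspatial model (ns) takes $F$ to be the point mass at zero. Write $\Pi_F$ for the marginal posterior of $\beta$, with mean $\mu_F$ and covariance $V_F$. Posterior moments are denoted by $E_F$ and $\operatorname{Var}_F$, and sampling expectations by $\mathbb E$.

Put $N=\sum_i m_i$, $m=N/n$, $M=\operatorname{diag}(m_i)$ and $H=I-\mathbf 1\mathbf 1^\top/n$. Let $\bar Y$ and $\bar X$ collect the area means, and let

$$
S=\sum_{i,j}(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)^\top .
$$

Norms are Euclidean or operator norms, and $\operatorname{pdet}$ is the product of the positive eigenvalues.

We consider any sequence of designs with $m\to\infty$. The quantities $p,a,b,\sigma_0$ and a constant $K\ge1$ are fixed. Everything else may vary, subject to four conditions.

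* **(A1)** $n\ge2$, and every area has at most $K$ neighbors.
* **(A2)** $S\succeq (N/K)I$ and $\|H\bar X\|^2\le Kn$.
* **(A3)** At least $\max(2,n/K)$ areas have $m_i\ge\ell:=(\log m)^2$.
* **(A4)** The data follow (1) with $\sigma=\sigma_0>0$ and with $\theta\sim\mathcal N(\xi,\Sigma)$ independent of the errors. Here $K^{-1}I\preceq\Sigma\preceq KI$ and $h:=\|H\xi\|\le K\sqrt n$.

The setting of Lin and Warren's theorem satisfies these conditions with $h=0$. Condition (A3) allows most areas to contain a single observation. The vector $\xi$ may depend on the covariates and represents an omitted area-level variable.

Throughout, $c$ and $C$ are positive constants that do not depend on the position in the sequence. We set

$$
\eta=\frac{1+h}{\sqrt m},\qquad \Delta_V=\big\|V_{ns}^{-1/2}V_{sp}V_{ns}^{-1/2}-I\big\|,\qquad d_{TV}=\sup_{\mathcal A}|\Pi_{sp}(\mathcal A)-\Pi_{ns}(\mathcal A)| .
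$$

## 3. When the marginal posteriors agree

### 3.1. Marginal posterior distribution for $\beta$

We first reduce the posterior to a two-dimensional mixture, by the standard device of working with a variance ratio (Box and Tiao 1973). Define

$$
t=\sigma^2/\tau^2,\qquad v=(v_1,v_2)=(t\rho,\;t(1-\rho)),\qquad A_v=v_1L+v_2H,
$$

so that $t=v_1+v_2$. Let $\hat\beta=S^{-1}\sum_{i,j}(x_{ij}-\bar x_i)Y_{ij}$ be the within-area estimator, and let $R_0$ be its residual sum of squares. Set

$$
R=R_0+2b,\qquad r=H(\bar Y-\bar X\hat\beta),\qquad B=H\bar XS^{-1/2},\qquad w=S^{1/2}(\beta-\hat\beta).
$$

Let $\alpha=\beta_0\mathbf 1+\theta$. Because $\beta_0$ has a flat prior, $\alpha$ has prior density proportional to

$$
\sigma^{-(n-1)}(\operatorname{pdet}A_v)^{1/2}\exp\{-\alpha^\top A_v\alpha/(2\sigma^2)\}.
$$

The sum of squares in the likelihood equals $R_0+\|w\|^2+e^\top Me$, where $e=\bar Y-\bar X\beta-\alpha$. To integrate out $\alpha$, introduce

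$$
P_v=M-M(M+A_v)^{-1}M=A_v(I+M^{-1}A_v)^{-1}.
$$

This matrix satisfies

$$
y^\top P_vy=\min_\alpha\{(y-\alpha)^\top M(y-\alpha)+\alpha^\top A_v\alpha\},\qquad P_v-A_v=-A_vM^{-1}P_v. \tag{2}
$$

In particular, $0\preceq P_v\preceq A_v$ and $P_v\mathbf 1=0$. To integrate out $w$, put

$$
J_v=B^\top P_vB,\qquad \zeta_v=(I+J_v)^{-1}B^\top P_vr,
$$

$$
G_v=\min_w\{\|w\|^2+(r-Bw)^\top P_v(r-Bw)\}=r^\top P_vr-r^\top P_vB\zeta_v. \tag{3}
$$

The two Gaussian integrals contribute factors $\sigma^n\det(M+A_v)^{-1/2}$ and $\sigma^p\det(I+J_v)^{-1/2}$. Given $\sigma^2$, the prior density of $t$ is proportional to $\sigma^{-2a}t^{a-1}e^{-bt/\sigma^2}$. The factors involving $\sigma^2$ therefore combine to

$$
(\sigma^2)^{-\nu/2-1}\exp\Big\{-\frac{R(1+g_v)}{2\sigma^2}\Big\},\qquad \nu=N-1-p+4a,\qquad g_v=\frac{2bt+G_v}{R}.
$$

Integrating this inverse-gamma kernel gives the following representation.

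**Proposition 1 (Marginal posterior as a mixture).** *Given the data,*

$$
w\mid\sigma^2,v\sim\mathcal N\{\zeta_v,\sigma^2(I+J_v)^{-1}\},\qquad \sigma^2\mid v\sim \mathrm{IG}\{\nu/2,\,R(1+g_v)/2\}.
$$

*The law of $v$ is proportional to $f(v)\,dt\,F(d\rho)$, where*

$$
f(v)=t^{a-1}\left\{\frac{\operatorname{pdet}A_v}{\det(I+M^{-1}A_v)\det(I+J_v)}\right\}^{1/2}(1+g_v)^{-\nu/2}. \tag{4}
$$

### 3.2. Convergence for any number of areas

Let $\hat\sigma^2=R/(\nu-2)$. Since $R_0\sim\sigma_0^2\chi^2_{N-n-p}$, both $\hat\sigma^2$ and $R/N$ converge in probability to $\sigma_0^2$. Under (A4),

$$
r=H\theta+H\bar\varepsilon-Bw_0,\qquad \bar\varepsilon\sim\mathcal N(0,\sigma_0^2M^{-1}),\qquad w_0\sim\mathcal N(0,\sigma_0^2I_p), \tag{5}
$$

where $w_0$ is $S^{1/2}$ times the error of $\hat\beta$, and the three terms are independent. Also $\|B\|^2\le K^2/m$ and $\|A_v\|\le2Kt$. Hence $r$ is Gaussian with mean $H\xi$ and covariance between $H/K$ and $CI$. It follows that

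$$
\|r\|^2=O_p(n),\qquad \|J_v\|\le Ct/m,\qquad 0\le g_v\le t\,O_p(m^{-1}). \tag{6}
$$

In bounds of this kind, the $O_p$ or $o_p$ factor never depends on $v$.

Two difficulties arise when $v$ is integrated out. The posterior could favor very small $\tau^2$, that is, large $t$. It also depends on the same residuals as $\zeta_v$, so bounds at a fixed $v$ are not enough. Lemmas 1 and 2 deal with these points, and Lemma 3 converts moment bounds into total variation bounds. All three are proved in Appendix A.

**Lemma 1.** *Assume (A1)–(A4), and let $F$ be any distribution on $[0,1)$. For each $\epsilon>0$ there is a constant $t_0$ such that, for every $k\ge0$ and all sufficiently large $m$, with probability at least $1-\epsilon$,*

$$
E_F\big[t^k\,1\{t>t_0\}\big]\le C_{k,\epsilon}\,e^{-n}.
$$

*In particular, $E_F\,t^k=O_p(1)$.*

**Lemma 2.** *Under (A1)–(A4), there is a random variable $\Xi=O_p(\eta)$ such that $\|\zeta_v\|+\|\nabla\zeta_v\|\le\Xi(1+t)^{10}$ for all $v\in[0,\infty)^2$.*

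**Lemma 3.** *Consider a mixture of the laws $\mathcal N_p(y,\Gamma)$ over random $(y,\Gamma)$ with $\Gamma\succ0$. Its total variation distance from $\mathcal N(Ey,I)$ is at most*

$$
C_p\big(\|E\Gamma-I\|+E\|\Gamma-I\|^2+E\|y-Ey\|^2\big).
$$

By Proposition 1, $w/\hat\sigma$ is such a mixture, with $y=\zeta_v/\hat\sigma$ and $\Gamma=(\sigma^2/\hat\sigma^2)(I+J_v)^{-1}$. Given $v$, the ratio $\sigma^2/\hat\sigma^2$ has mean $1+g_v$ and variance $2(1+g_v)^2/(\nu-4)$. From (6) and Lemma 1,

$$
E_F\Gamma=I+E_F(g_vI-J_v)+O_p(m^{-2})=I+O_p(m^{-1}),\qquad E_F\|\Gamma-I\|^2=O_p(m^{-1}).
$$

Conditioning and Lemma 3 now give

$$
S^{1/2}(\mu_F-\hat\beta)=E_F\zeta_v, \tag{7}
$$

$$
\hat\sigma^{-2}S^{1/2}V_FS^{1/2}=I+E_F(g_vI-J_v)+\hat\sigma^{-2}\operatorname{Var}_F\zeta_v+O_p(m^{-2}), \tag{8}
$$

$$
\|\Pi_F-\mathcal N(\mu_F,\hat\sigma^2S^{-1})\|_{TV}\le O_p(m^{-1})+O_p(1)\operatorname{tr}\operatorname{Var}_F\zeta_v. \tag{9}
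$$

Lemmas 1 and 2 yield $E_F\|\zeta_v\|^2=O_p(\eta^2)$, so (7) is $O_p(\eta)$. The matrix in (8) is $I+O_p(\eta^2)$, and its smallest eigenvalue is at least $1-O_p(m^{-1})$. This gives $\Delta_V=O_p(\eta^2)$.

The normal laws in (9) for the two models are at total variation distance $2\Phi(\delta/2)-1$, where $\Phi$ is the standard normal distribution function and

$$
\delta=\|S^{1/2}(\mu_{sp}-\mu_{ns})\|/\hat\sigma=O_p(\eta).
$$

Thus $d_{TV}\le\min\{1,O_p(\eta+\eta^2)\}=O_p(\eta)$. The same argument compares each posterior with $\mathcal N(\hat\beta,\hat\sigma^2S^{-1})$. Since $\|S^{-1/2}\|\le\sqrt{K/(nm)}$, we have proved our main result.

**Theorem 1 (Convergence of marginal posteriors).** *Assume (A1)–(A4) and $m\to\infty$, with $n$ arbitrary. Then*

$$
\Delta_V=O_p\!\left\{\frac{(1+h)^2}{m}\right\},\qquad \|\mu_{sp}-\mu_{ns}\|=O_p\!\left(\frac{1+h}{m\sqrt n}\right),\qquad d_{TV}=O_p\!\left(\frac{1+h}{\sqrt m}\right).
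$$

*For random effects with mean zero, the rates are $m^{-1}$, $m^{-1}n^{-1/2}$ and $m^{-1/2}$. Each posterior is also within total variation distance $O_p(\eta)$ of $\mathcal N(\hat\beta,\hat\sigma^2S^{-1})$. The conclusions hold for any two priors on $\rho\in[0,1)$.*

The theorem holds along every sequence of designs, so it is uniform over designs satisfying the assumptions. If $(\sigma^2,v)$ is held fixed, (6) and Lemma 2 recover Lin and Warren's theorem, with an additional factor $n^{-1/2}$ for the means. Their further conditioning on $\beta_0$ has no effect in a balanced, centered design.

### 3.3. Leading terms

From now on, assume also that $m_{\min}=\min_im_i\to\infty$, and that $n$ is either fixed or tends to infinity. For each model we define a law $\Pi_F^*$ that approximates the posterior of $v$. Its moments are written $E_F^*$ and $\operatorname{Var}_F^*$.

When $n$ is fixed, $\Pi_F^*$ is proportional to $f^*(v)\,dt\,F(d\rho)$, where

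$$
f^*(v)=t^{a-1}(\operatorname{pdet}A_v)^{1/2}\exp\{-(2bt+\theta^\top A_v\theta)/(2\sigma_0^2)\}.
$$

Given $\rho$, the variable $t$ is gamma with shape $a+(n-1)/2$ and rate at least $b/\sigma_0^2$. Its moments are therefore bounded, and

$$
E_F^*(2bt+\theta^\top A_v\theta)=(n-1+2a)\sigma_0^2. \tag{10}
$$

When $n\to\infty$, $\Pi_F^*$ is the point mass at the maximizer $v_F$ of

$$
\varphi(v)=\tfrac12\log\operatorname{pdet}A_v-\frac{\mathbb E(\theta^\top A_v\theta)}{2\sigma_0^2}.
$$

The maximum is over $v\neq0$ in $[0,\infty)^2$ for the spatial model, and over the half-axis $v_1=0$ for the nonspatial model. Since $cnt\le\mathbb E(\theta^\top A_v\theta)\le Cnt$, a maximizer exists. Optimizing over $t$ gives

$$
\mathbb E(\theta^\top A_{v_F}\theta)=(n-1)\sigma_0^2,\qquad c\le\|v_F\|\le C. \tag{11}
$$

For uniqueness, let $\bar\lambda=\operatorname{tr}L/(n-1)$. We have $\operatorname{tr}L^2\ge(\operatorname{tr}L)^2/n+\operatorname{tr}L$ and $2(n-1)\le\operatorname{tr}L\le Kn$. Hence

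$$
\sum_{k\ge2}(\lambda_k-\bar\lambda)^2\ge2(n-1)-2K^2. \tag{12}
$$

For large $n$, the $2\times2$ matrix $\sum_{k\ge2}(\lambda_k,1)^\top(\lambda_k,1)$ thus has determinant at least $cn^2$ and trace at most $Cn$. Consequently $\varphi$ is strictly concave, with

$$
-\nabla^2\varphi(v)=\frac12\sum_{k\ge2}\frac{(\lambda_k,1)^\top(\lambda_k,1)}{(v_1\lambda_k+v_2)^2}\succeq\frac{cn}{t^2}I. \tag{13}
$$

The next lemma is proved in Appendix B.

**Lemma 4.** *Assume (A1)–(A4) and $m_{\min}\to\infty$, and consider either model.*

*(i) If $n$ is fixed, then $E_Fq(v)-E_F^*q(v)=o_p(1)$ for every polynomial $q$.*

*(ii) If $n\to\infty$, then $E_F\{(1+t)^k\|v-v_F\|\}=o_p(1)$ for every $k$, and $\operatorname{tr}\operatorname{Var}_F\zeta_v=O_p(\eta^2/n)$.*

We now evaluate the terms in (7) and (8). By (2) and (5), $\|P_v-A_v\|\le Ct^2/m_{\min}$ and $\|r-H\theta\|^2=o_p(n)$. The last term in (3) is at most $t^2O_p(n/m)$. Therefore

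$$
\|J_v-B^\top A_vB\|+\Big|g_v-\frac{2bt+\theta^\top A_v\theta}{N\sigma_0^2}\Big|\le(1+t)^2o_p(m^{-1}).
$$

The forms $\theta^\top L\theta$ and $\theta^\top H\theta$ have variance $O(n)$. Using Lemmas 1 and 4 with (10) or (11), we obtain in both regimes

$$
E_FJ_v=B^\top(E_F^*A_v)B+o_p(m^{-1}),\qquad E_Fg_v=\frac{n-1+2a}{N}+o_p(m^{-1}). \tag{14}
$$

The leading term of $E_Fg_v$ is the same for both models, so it cancels from the comparison.

Next consider $\zeta_v$. For fixed $n$, the same estimates give $\|\zeta_v-B^\top A_v\theta\|\le(1+t)^2o_p(m^{-1/2})$. Lemma 4(i) then gives

$$
E_F\zeta_v=B^\top(E_F^*A_v)\theta+o_p(\eta), \tag{15}
$$

together with $\operatorname{Var}_F\zeta_v=\operatorname{Var}_F^*(B^\top A_v\theta)+o_p(m^{-1})=O_p(m^{-1})$.

For $n\to\infty$, Lemmas 2 and 4(ii) give $E_F\zeta_v=\zeta_{v_F}+o_p(\eta)$. At the deterministic point $v=v_F$,

$$
\zeta_v-B^\top A_v\theta=-J_v\zeta_v+B^\top(P_v-A_v)r+B^\top A_v(\bar\varepsilon-Bw_0).
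$$

The first term is $O_p(\eta/m)$. Second moments computed from (5) show that the others are $O_p(\eta/m_{\min})$ and $O_p\{(m\,m_{\min})^{-1/2}\}$. Thus (15) holds again. Moreover, $\operatorname{Var}_F\zeta_v=O_p(\eta^2/n)$. This is always $O_p(m^{-1})$, and it is $o_p(m^{-1})$ if $h=o(\sqrt n)$.

Substituting these estimates into (7)–(9) proves the following.

**Theorem 2 (Leading terms).** *Assume (A1)–(A4) and $m_{\min}\to\infty$. Let $n$ be fixed or tend to infinity at any rate. Put*

$$
D=E_{sp}^*A_v-E_{ns}^*A_v,\qquad W=\operatorname{Var}_{sp}^*(B^\top A_v\theta)-\operatorname{Var}_{ns}^*(B^\top A_v\theta).
$$

*Then, for every $h$ allowed by (A4),*

$$
S^{1/2}(\mu_{sp}-\mu_{ns})=B^\top D\theta+o_p(\eta),\qquad d_{TV}=2\Phi(\delta/2)-1+O_p(m^{-1}),\qquad \Delta_V=O_p(m^{-1}).
$$

*If $n$ is fixed or $h=o(\sqrt n)$, then also*

$$
\hat\sigma^{-2}S^{1/2}(V_{sp}-V_{ns})S^{1/2}=-B^\top DB+\sigma_0^{-2}W+o_p(m^{-1}).
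$$

The term $W$ records uncertainty about the covariance parameters and has no counterpart in a full conditional calculation. It enters at order $m^{-1}$ on a fixed map and is zero when $n\to\infty$.

### 3.4. Replication threshold for the whole posterior

Let $p=1$ and $n\to\infty$. Suppose that the spatial model is correct, with fixed parameters $\tau_0^2>0$ and $\rho_0\in[0,1)$. Write $\bar x$ for the single column of $\bar X$, and define

$$
s_k=\frac{\tau_0^2}{\rho_0\lambda_k+1-\rho_0},\qquad \bar s=\frac1{n-1}\sum_{k\ge2}s_k,\qquad d_k=(u_k^\top\bar x)^2.
$$

In this case

$$
2\varphi(v)=\sum_{k\ge2}\{\log(v_1\lambda_k+v_2)-(v_1\lambda_k+v_2)s_k/\sigma_0^2\}.
$$

Termwise maximization gives $v_{sp}=(\sigma_0^2/\tau_0^2)(\rho_0,1-\rho_0)$, and (11) gives $v_{ns}=(0,\sigma_0^2/\bar s)$. Hence $D=\sigma_0^2\sum_{k\ge2}(s_k^{-1}-\bar s^{-1})u_ku_k^\top$. Introduce the bounded quantities

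$$
\omega_V=\frac{m\sigma_0^2}{S}\sum_{k\ge2}d_k\Big(\frac1{\bar s}-\frac1{s_k}\Big),\qquad \omega_{TV}=\frac{m\sigma_0^2}{S}\sum_{k\ge2}d_ks_k\Big(\frac1{\bar s}-\frac1{s_k}\Big)^2.
$$

Then $-B^\top DB=\omega_V/m$ and $B^\top D\theta/\sigma_0\sim\mathcal N(0,\omega_{TV}/m)$. Since $2\Phi(\delta/2)-1=\delta/\sqrt{2\pi}+O(\delta^3)$, Theorem 2 specializes as follows.

**Corollary 1 (Sharp constants and threshold).** *In this setting, there are standard normal variables $Z$ such that*

$$
m\Big(\frac{V_{sp}}{V_{ns}}-1\Big)=\omega_V+o_p(1),\qquad \frac{\sqrt{mS}}{\sigma_0}(\mu_{sp}-\mu_{ns})=\sqrt{\omega_{TV}}\,Z+o_p(1),
$$

$$
\sqrt m\,d_{TV}=\sqrt{\frac{\omega_{TV}}{2\pi}}\,|Z|+o_p(1).
$$

*For a tolerance $\gamma$ and a fixed probability $q\in(0,1)$, let $z_q=\Phi^{-1}\{(1+q)/2\}$ and*

$$
m^*_{TV}=\frac{z_q^2\,\omega_{TV}}{2\pi\gamma^2}.
$$

*If $\liminf\omega_{TV}>0$ and $\gamma\to0$ with $m/m^*_{TV}\to x\in(0,\infty)$, then $\Pr(d_{TV}\le\gamma)\to2\Phi(z_q\sqrt x)-1$. This limit is at least $q$ exactly when $x\ge1$.*

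Lin and Warren set the nonspatial variance equal to $n^{-1}\sum_{k\ge1}s_k$, which is $\bar s+O(n^{-1})$. The nonspatial posterior therefore finds their matched value by itself. Up to this difference and rounding, their approximate threshold for a balanced design is $|\omega_V|/\gamma$. Corollary 1 justifies that threshold for marginal variances on large maps. Two examples show how it differs from a threshold for distributions.

First, take a balanced, standardized design with $d_k=1/2$ for all $k\ge2$, so that $S=m(n+1)/2$. Expanding the square gives $\omega_{TV}=-\omega_V$. If $\rho_0>0$, this quantity is bounded away from zero by (12). **All three rates for $h=0$ in Theorem 1 are therefore attained on every growing sequence of bounded-degree maps.** Here $m_{TV}^*$ is $z_q^2/(2\pi\gamma)$ times the variance threshold, a factor of about $12.2$ when $\gamma=0.05$ and $q=0.95$.

Second, if the $s_k$ for $k\ge2$ are not all equal, then $\bar s^{-1}-s_k^{-1}$ has opposite signs at $k=2$ and $k=n$. A suitable $\bar x$ in the span of $u_2$ and $u_n$ then has $\omega_V=0$ and $\omega_{TV}>0$. The leading variance difference vanishes, but the posteriors differ in location.

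## 4. Unmeasured area-level covariates

Under (A4), $\eta\le C\sqrt{n/m}$. Theorem 1 therefore shows that $m/n\to\infty$ suffices for agreement under every confounder allowed there. We now show that this condition cannot be weakened.

Let $p=1$, $n\to\infty$, $m_{\min}\to\infty$ and $S\le KN$. For fixed $\psi\neq0$ and $\tau_0>0$, suppose that

$$
\theta\sim\mathcal N(\psi\bar x,\tau_0^2I),\qquad \bar\lambda\,\bar x^\top H\bar x-\bar x^\top L\bar x\ge n/K. \tag{16}
$$

The inequality says that the area means vary appreciably and have a contiguity ratio (Geary 1954) bounded away from one from below. It holds, for example, on a long path whose two halves have different fixed covariate means.

Write $v_{ns}=(0,t_*)$. By (11) and (16),

$$
\partial_1\varphi(v_{ns})=\frac{\bar\lambda\,\mathbb E\theta^\top H\theta-\mathbb E\theta^\top L\theta}{2\sigma_0^2}=\frac{\psi^2(\bar\lambda\,\bar x^\top H\bar x-\bar x^\top L\bar x)}{2\sigma_0^2}\ge cn.
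$$

Since $t_*\ge c$, we have $\partial_1^2\varphi\ge-Cn$ along the ray $\{(s,t_*):s\ge0\}$. Hence $\varphi(v_{sp})-\varphi(v_{ns})\ge cn$.

Equation (11) also gives $\mathbb E\theta^\top D\theta=0$. Using $\log y\le y-1$ for each eigenvalue,

$$
cn\le2\{\varphi(v_{sp})-\varphi(v_{ns})\}=\log\operatorname{pdet}(A_{v_{sp}}/t_*)\le\operatorname{tr}D/t_*.
$$

On the other hand, $0=\mathbb E\theta^\top D\theta=\psi^2\bar x^\top D\bar x+\tau_0^2\operatorname{tr}D$. It follows that $cn\le|\bar x^\top D\bar x|\le Cn$.

Finally, $\bar x^\top D\theta=\psi\,\bar x^\top D\bar x+O_p(\sqrt n)$. Thus $|B^\top D\theta|$ has exact order $\sqrt{n/m}$ and dominates the $o_p(\eta)$ remainder in Theorem 2. This proves our last result.

**Corollary 2 (Threshold under confounding).** *Assume (A1)–(A3) and the conditions of this section. Then $\Delta_V=O_p(m^{-1})$, while $c\sqrt{n/m}\le\delta\le C\sqrt{n/m}$ with probability tending to one. Consequently,*

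$$
d_{TV}\xrightarrow{p}0\iff m/n\to\infty,\qquad\qquad d_{TV}\xrightarrow{p}1\iff m/n\to0.
$$

## 5. Discussion

When the random effects have mean zero, the replication needed for posterior agreement does not grow with the map. It is governed by the average within-area sample size, provided a fixed fraction of the areas is moderately well sampled. Differences in location dominate differences in spread, so a threshold based on variances alone can be much too small for agreement of posterior probabilities.

Under confounding, a comparison of variances can be misleading. In Corollary 2 with $m/n\to0$, the variance ratio tends to one while the posteriors separate completely. The standardized mean difference $\delta$ detects this, and by Theorem 2 it determines the total variation distance up to $O_p(m^{-1})$.

Our thresholds are leading-order statements, and we have not studied their accuracy at small $m$. The results concern Gaussian outcomes and covariates with nonsingular within-area variation. Count outcomes and models that also contain purely area-level covariates are not covered.

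## Appendix A. Bounds that are uniform in the number of areas

### A.1. Proof of Lemma 1

*Step 1: nearby pairs of well-sampled areas.* Let $n_1\ge\max(2,n/K)$ be the number of areas with $m_i\ge\ell$. A depth-first tour of a spanning tree has length $2(n-1)$ and uses each tree edge twice. List the $n_1$ areas in order of first visit. Pair the first with the second, the third with the fourth, and so on.

This gives at least $n_1/3$ disjoint pairs, joined by nonoverlapping stretches of the tour. Fewer than $n/(6K)$ of these stretches are longer than $12K$. Discard those, leaving $n_2\ge n/(6K)$ pairs.

Let $U$ be the $n_2\times n$ matrix that maps $\alpha$ to the contrasts $(\alpha_i-\alpha_{i'})/\sqrt2$ of the remaining pairs. Then $UU^\top=I$ and $UH=U$. Cauchy–Schwarz along each stretch, together with $A_v\succeq tL/(2K)$, gives

$$
\|U\alpha\|^2\le12K\,\alpha^\top L\alpha\le24K^2\alpha^\top A_v\alpha/t.
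$$

Because $U$ involves only well-sampled areas, we also have $\|Ue\|^2\le e^\top Me/\ell$ for every $e$.

*Step 2: bounds for $g_v$.* By (2) and (3), $G_v$ is the minimum of $\|w\|^2+e^\top Me+\alpha^\top A_v\alpha$ over all decompositions $r=Bw+e+\alpha$. Apply $U$ to a minimizing decomposition, and use $\|B\|^2\le K^2/m$ and $\ell\le m$. This yields

$$
G_v\ge c\min(t,\ell)\,\|Ur\|^2.
$$

The vector $Ur$ is Gaussian with covariance at least $I/K$. It can be written as an $\mathcal N(0,I/K)$ vector plus an independent shift, so $K\|Ur\|^2$ stochastically dominates $\chi^2_{n_2}$. For $x\le1/e$, the Chernoff bound gives $\Pr(\chi^2_{n_2}\le xn_2)\le(ex)^{1/2}$.

Allow the constants to depend on $\epsilon$. For large $m$, with probability at least $1-\epsilon$,

$$
\|Ur\|^2\ge cn,\qquad \|r\|^2\le Cn,\qquad cN\le R\le CN.
$$

We work on this event. For all $v$, and with $c\le1$,

$$
\frac{c\{t+n\min(t,\ell)\}}{N}\le g_v\le\frac{Cnt}{N}. \tag{A.1}
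$$

*Step 3: the normalizing constant.* The matrix-tree theorem states that $\prod_{k\ge2}\lambda_k$ is $n$ times the number of spanning trees. Since $\rho\lambda_k+1-\rho\ge\lambda_k^\rho$, we have $\operatorname{pdet}A_v\ge1$ for $t\ge1$.

For $1\le t\le2$, we also have $\det(I+M^{-1}A_v)\le(1+4K)^n$, $\det(I+J_v)\le C$ and $\nu g_v\le Cn$. Thus (4) gives

$$
\int f(v)\,dt\,F(d\rho)\ge e^{-Cn}.
$$

*Step 4: the tail.* We have $\det(M+A_v)\ge\det(I+A_v)\ge\operatorname{pdet}A_v$. The arithmetic–geometric mean inequality gives $\det M\le m^n$. Therefore, for $t\ge1$,

$$
\frac{\operatorname{pdet}A_v}{\det(I+M^{-1}A_v)}\le\min(2Kt,m)^n.
$$

Put $x=cn\min(t,\ell)/N\le1$ and $y=ct/N$. By (A.1), $(1+g_v)^2\ge(1+x)(1+y)$. Also $\log(1+x)\ge x/2$, and $\nu\ge N/2$ for large $m$. For $t\ge1$, the normalized posterior density is therefore at most

$$
t^{a-1}(1+ct/N)^{-N/8}\exp\Big[n\big\{C+\tfrac12\log\min(2Kt,m)-c\min(t,\ell)\big\}\Big].
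$$

Choose $t_0\ge2$ so that $C+\frac12\log(2Kt)-ct\le-1$ for all $t\ge t_0$. For large $m$, we also have $C+\frac12\log m-c\ell\le-1$. The exponential factor is then at most $e^{-n}$ whenever $t>t_0$.

Finally, $(1+ct/N)^{-N/8}$ decreases in $N$. Once $N\ge N_0=8(a+k+1)$,

$$
E_F[t^k1\{t>t_0\}]\le e^{-n}\int_0^\infty t^{a+k-1}(1+ct/N_0)^{-(a+k+1)}\,dt=C_{k,\epsilon}e^{-n}.\qquad\square
$$

### A.2. Proof of Lemma 2

Let $T_v=(I+M^{-1}A_v)^{-1}=I-M^{-1}P_v$, so that $\|T_v\|\le1+2Kt$. Differentiation gives

$$
\partial_jP_v=T_v^\top(\partial_jA_v)T_v,\qquad \partial_jT_v=-T_vM^{-1}(\partial_jA_v)T_v,
$$

where $\partial_jA_v$ is $L$ or $H$. Every partial derivative of $P_v$ of order $k\le3$ therefore satisfies

$$
\|\partial^kP_v\|\le C(1+t)^{k+1}. \tag{A.2}
$$

For any deterministic matrix $A$, (5) gives

$$
\mathbb E\|B^\top Ar\|\le\|B\|\,\|A\|(h+C\sqrt p)\le C\eta\|A\|. \tag{A.3}
$$

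Fix $j$ and write $y(v)=B^\top(\partial_jP_v)r$. The fundamental theorem of calculus gives

$$
y(v)=y(0)+\int_0^{v_1}\partial_1y(s,0)\,ds+\int_0^{v_2}\partial_2y(0,s)\,ds+\int_0^{v_1}\!\!\int_0^{v_2}\partial_1\partial_2y(s_1,s_2)\,ds_2\,ds_1.
$$

Hence $\|y(v)\|\le(1+t)^7\Xi_j$, where

$$
\Xi_j=\|y(0)\|+\int_0^\infty\frac{\|\partial_1y(s,0)\|+\|\partial_2y(0,s)\|}{(1+s)^7}\,ds+\int_0^\infty\!\!\int_0^\infty\frac{\|\partial_1\partial_2y(s_1,s_2)\|}{(1+s_1+s_2)^7}\,ds_1\,ds_2.
$$

By (A.2) and (A.3), $\mathbb E\,\Xi_j\le C\eta$. Since $P_0=0$, one more integration gives

$$
\|\zeta_v\|\le\|B^\top P_vr\|\le(\Xi_1+\Xi_2)(1+t)^8.
$$

Finally,

$$
\partial_j\zeta_v=(I+J_v)^{-1}\{B^\top(\partial_jP_v)r-B^\top(\partial_jP_v)B\zeta_v\}.
$$

The lemma follows with $\Xi=C(\Xi_1+\Xi_2)$. $\square$

### A.3. Proof of Lemma 3

Translate so that $Ey=0$. Let $\phi_{y,\Gamma}$ be the normal density, and put $\Theta=\Gamma-I$. Write

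$$
\phi_{y,\Gamma}(x)=\phi_{0,I}(x)\{1+y^\top x+\tfrac12(x^\top\Theta x-\operatorname{tr}\Theta)\}+\operatorname{rem}(x).
$$

If $\|y\|+\|\Theta\|\le1/2$, the second derivatives in $(y,\Gamma)$ have bounded $L^1$ norms. Taylor's theorem then gives $\|\operatorname{rem}\|_1\le C_p(\|y\|^2+\|\Theta\|^2)$. Otherwise the same bound follows from $\|\operatorname{rem}\|_1\le2+C_p(\|y\|+\|\Theta\|)$.

Now average over $(y,\Gamma)$. The averaged linear term has $L^1$ norm at most $C_p\|E\Theta\|$, which proves the claim. $\square$

## Appendix B. Posterior distribution of the covariance parameters

This appendix proves Lemma 4.

### B.1. Expansion on bounded sets

Fix $t_0$, and let $\mathcal T=\{v\ge0:t\le t_0\}$. Each estimate in this subsection holds uniformly on $\mathcal T$, both for the function shown and for its partial derivatives of order at most two.

The function $\log\det(I+M^{-1}A_v)$ vanishes at zero and has derivatives $\operatorname{tr}(T_vM^{-1}\partial_jA_v)$. It is therefore $O(n/m_{\min})$. By (2) and (A.2), $\log\det(I+J_v)=O(m^{-1})$ and $P_v-A_v=O(m_{\min}^{-1})$. The last term in (3) is $O_p(n/m)$.

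Since $\|r-H\theta\|^2=o_p(n)$, it follows that $G_v=\theta^\top A_v\theta+o_p(n)$ and $g_v=O_p(m^{-1})$. As $\nu/R\to\sigma_0^{-2}$ in probability,

$$
\frac\nu2\log(1+g_v)=\frac\nu2g_v+O_p(n/m)=\frac{2bt+\theta^\top A_v\theta}{2\sigma_0^2}+o_p(n).
$$

Substitution in (4) gives

$$
\log\{f(v)/f^*(v)\}=o_p(n). \tag{B.1}
$$

### B.2. A fixed number of areas

For fixed $n$, (B.1) says that $f/f^*\to1$ in probability, uniformly on $\mathcal T$. The posterior of $v$ and $\Pi_F^*$, each conditioned on $\mathcal T$, therefore merge in total variation.

Every moment of $t$ is $O_p(1)$ under both laws. Since $t^k1\{t>t_0\}\le t^{k+1}/t_0$, the contribution from outside $\mathcal T$ can be made arbitrarily small by increasing $t_0$. This proves part (i).

### B.3. A growing number of areas

Given $\epsilon>0$, take $t_0$ from Lemma 1. Increase it so that $\mathcal T$ contains $v_F+[0,1]^2$, which is possible by (11). The forms $\theta^\top L\theta$ and $\theta^\top H\theta$ are within $O_p(\sqrt n)$ of their means. Thus (B.1) becomes

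$$
\log f(v)=(a-1)\log t+\varphi(v)+o_p(n), \tag{B.2}
$$

where the remainder and its first two derivatives are uniformly $o_p(n)$ on $\mathcal T$.

Let $\mathcal C$ be the quadrant for the spatial model and the half-axis for the nonspatial model. By (13) and the optimality of $v_F$,

$$
\varphi(v)\le\varphi(v_F)-cn\|v-v_F\|^2\qquad(v\in\mathcal C\cap\mathcal T).
$$

Since $\operatorname{pdet}A_v$ increases in each coordinate,

$$
\varphi(v_F+s)\ge\varphi(v_F)-Cn\|s\|\qquad(s\in\mathcal C).
$$

Given $\epsilon_1>0$, choose $\epsilon_2\in(0,1)$ with $C\epsilon_2<c\epsilon_1^2/2$. The set $\{v_F+s:s\in\mathcal C,\ \|s\|\le\epsilon_2\}$ has $t^{a-1}dt\,F(d\rho)$-measure bounded away from zero, while $\mathcal T$ has finite measure. By (B.2), the posterior mass of $\mathcal T\cap\{\|v-v_F\|>\epsilon_1\}$ is at most $C'\exp\{-cn\epsilon_1^2/2+o_p(n)\}$, where $C'$ depends on $\epsilon_2$. Lemma 1 controls the complement of $\mathcal T$, and the first assertion of part (ii) follows.

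For the second assertion, condition the posterior on $\mathcal T$. Its Lebesgue density on $\mathcal C\cap\mathcal T$ is proportional to $f/t$ in the spatial model and to $f$ in the nonspatial model. By (13) and (B.2), the Hessian of the negative log density is at least

$$
\{(cn-C)t^{-2}-o_p(n)\}I\succeq c'nI
$$

with probability tending to one.

We use the following standard consequence of Brascamp and Lieb (1976, Theorem 4.1): a density on a convex set whose negative logarithm has Hessian at least $\lambda I$, with $\lambda>0$, has covariance at most $\lambda^{-1}I$. If $\bar v$ is the posterior mean of $v$ given $\mathcal T$, this yields $E_F(\|v-\bar v\|^2\mid\mathcal T)\le C/n$.

By Lemma 2, $\|\zeta_v-\zeta_{\bar v}\|$ is at most $C\Xi\|v-\bar v\|$ on $\mathcal T$ and at most $2\Xi(1+t)^{10}$ outside it. Lemma 1 now gives, with probability at least $1-\epsilon-o(1)$,

$$
\operatorname{tr}\operatorname{Var}_F\zeta_v\le E_F\|\zeta_v-\zeta_{\bar v}\|^2\le C\,\Xi^2(n^{-1}+e^{-n}).
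$$

Since $\Xi=O_p(\eta)$ and $\epsilon$ is arbitrary, the left side is $O_p(\eta^2/n)$. $\square$
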